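# On the Possible Amounts of Nonconstructivity in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann measured the difficulty of a learning problem by the length of a help-word that enables a strategy to learn the first $n$ functions of a numbering. Their bounds grow either extremely slowly, or logarithmically, or linearly. We show that jumps of this kind obey a general law.

Consider any problem in which a program for $F(f)$ is to be learned in the limit from the values of $f$, where $F$ is an arbitrary map on an arbitrary class. For strategies that are uniform in the numbering, the amount of nonconstructivity is below every unbounded nondecreasing recursive function, or between $\log n-1$ and $O(\log^2 n)$, or $n\log q+O(\log^2 n)$ for an integer $q\ge2$, or infinite. The order $\log^2 n$ is attained. For Borel problems, relative to all sufficiently strong oracles, exactly five growth rates occur in a Kolmogorov numbering. Corresponding results are proved for finite learning.

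**Keywords:** inductive inference, nonconstructivity, advice, gap theorems, partial concept classes, determinacy

## 1. Introduction

A task that no algorithm can solve may become solvable once some extra information is supplied, and it is an old idea to count how much. Bārzdiņš [3] showed that logarithmically many bits settle the first $n$ membership questions for a recursively enumerable set. Karp and Lipton [17] made advice a resource of complexity theory. Freivalds [10] proposed to regard its length as the *amount of nonconstructivity* of a solution.

Freivalds and Zeugmann [11] carried this measure over to Gold's [12] model of learning. A strategy reads the values of a target function and receives a help-word, which has to work for all targets among the first $n$ functions of a numbering. They obtained upper bounds of three sizes: arbitrarily slowly growing, logarithmic, and linear. They also remarked on the exponential distances between these bounds. Jain, Stephan, and Zeugmann [16] continued the study for formal languages.

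These papers treat one problem at a time. A more basic question about a measure of difficulty is *which values it can take*. Is there a learning problem that needs $\log\log n$ bits, or $\sqrt n$ bits, or $n/2$ bits?

We study this question for all problems of the following form. An arbitrary map $F$ is given on a class of functions, and the strategy has to infer a program for $F(f)$ from the values of $f$. The identity map gives ordinary identification. Other choices give classification, the inference of a parameter of the target, and the recovery of a function from an encoded or corrupted version that determines it.

For a single fixed numbering there are no gaps, for an uninteresting reason. Let the $i$th function be the constant $i$, and ask for the $i$th bit of a sequence $B$. Up to $O(\log n)$, the amount needed is then the Kolmogorov complexity of the first $n$ bits of $B$, taken relative to the halting problem in the case of limit learning. Diluting a sufficiently random sequence gives, for example, $\sqrt n$. We exclude such dilution in two independent ways.

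The first is to require *uniformity*: the strategy is given a program for the numbering and has to work for all numberings. The strategies in [11] use the numbering only by simulating it, so they are of this kind. Our main result, Theorem 6, makes no assumption on $F$. It shows that the uniform amount for learning in the limit is

- at most the inverse of a busy beaver function, or
- between $\log n-1$ and $O(\log^2 n)$, or
- $n\log q+O(\log^2 n)$ for an integer $q\ge2$, or
- infinite.

So none of $\log\log n$, $\sqrt n$ and $n/2$ occurs. The square cannot be removed, since there is a problem of amount $\Theta(\log^2 n)$ (Theorem 8).

The second way keeps the original setting of one standard numbering, but considers Borel problems relative to all sufficiently strong oracles. Here the classification is complete (Theorem 11). Apart from problems that need no help and problems that admit no recursive bound, the only rates are the inverse busy beaver function, $\log n$, and $\Theta(n)$. These are the three sizes met in [11]. For Borel classification problems we also determine the uniform amount up to an additive constant. It is $n\log q$ or $n\log q+\log n$ for an integer $q\ge1$ (Theorem 10).

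The closest earlier results belong to the theory of bounded queries. For a nonrecursive set, at least $n+1$ candidates must be enumerated to capture the answers to $n$ membership questions. This is the nonspeedup theorem [4]. By Sauer's lemma, the number needed is either $2^n$ or polynomially bounded (cf. [5]). Those results concern two-valued questions defined on all inputs. Our answers are programs, and a numbering may contain functions for which no answer is required. The latter feature leads to the partial concept classes of Alon, Hanneke, Holzman, and Moran [1], and our $\log^2 n$ lower bound rests on Pabbaraju's [19] recent solution of the Alon–Saks–Seymour problem. Integer bases of exponential growth are known in topological dynamics [15]. Ziegler [22] studied the least discrete advice for single instances of discontinuous problems, and Harrison-Trainor and Akbari [13] used strong oracles to single out natural problems in computable PAC learning.

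Minimal identification as studied in [11] is not of the above form, because its correct answer changes with the numbering. We make no claim about it.

## 2. Preliminaries

For recursion theory we refer to Rogers [20]. We write $[k]=\{0,\dots,k-1\}$, and logarithms are binary. The set $\mathfrak T$ of all total functions on $\mathbb N$ carries the product topology. We put $f^t=(f(0),\dots,f(t))$ and write $\sqsubseteq$ for the prefix relation.

We regard a partial function as the finite or infinite sequence of its values before the first undefined argument. Two such sequences are *compatible* if one is a prefix of the other. Incompatibility is recursively enumerable (r.e.) in the programs.

Fix a Kolmogorov numbering $\varphi$, i.e., a Gödel numbering into which every numbering has a linearly bounded compiler. The numbering with program $e$ is $\psi^e_i(x)=\varphi_e(\langle i,x\rangle)$, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing function.

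**Definition 1.** A *learning problem* is a map $F\colon\mathcal U\to\mathfrak T$ with $\emptyset\ne\mathcal U\subseteq\mathfrak T$. A program $p$ is *correct* for $f\in\mathcal U$ if $\varphi_p=F(f)$. A *classification problem* is a map $\mathcal U\to[k]$, where numbers are identified with constant functions.

A *strategy* $S$ recursively maps a segment $f^t$ and a binary help-word $w$ to a program or to the symbol "?". In mode $\mathcal{FIN}$ it *infers* the first program it outputs. In mode $\mathcal{LIM}$ it infers the program to which its outputs converge, if there is one. By the usual delaying of computations, we may assume that strategies are total. Throughout, one of the two modes is fixed.

**Definition 2 (cf. [11]).** A help-word is *good* for a strategy $S$, a numbering $\psi$ and $n\ge1$ if, with this word, $S$ infers a correct program for every $f\in\mathcal U\cap\{\psi_0,\dots,\psi_{n-1}\}$. Let $d^\psi_S(n)$ be the least length of a good word, or $\infty$ if there is none.

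**Definition 3.** A *uniform strategy* $S$ has an additional input $e$. We set
$$d_S(n)=\sup_e\ d^{\psi^e}_{S(e,\cdot,\cdot)}(n).$$

We say that the *uniform amount* of nonconstructivity is $g(n)+O(1)$ if some $S$ has $d_S(n)\le g(n)+O(1)$ and every $S$ has $d_S(n)\ge g(n)-O(1)$. The constants may depend on $S$. Other asymptotic expressions, and the amount *with respect to* $\varphi$, are understood in the same way.

Let $K$ be the halting problem. Put $H=\emptyset$ in mode $\mathcal{FIN}$ and $H=K$ in mode $\mathcal{LIM}$. By *$H$-computable* we mean partial recursive in $H$. We use two standard facts.

- A strategy can infer the result of a halting $H$-computation. In mode $\mathcal{LIM}$ it runs the computation with better and better approximations to $K$.
- The program that $S$ infers on a total $\varphi_x$ with word $w$ is $H$-computable from $x$ and $w$. In mode $\mathcal{LIM}$ one uses $K$ to find a segment after which $S$ never changes its output.

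Finally, let $C^K$ be plain Kolmogorov complexity relative to $K$, and put
$$\beta(n)=\min\{C^K(m)\mid m\ge n\}.$$
This is the inverse of the busy beaver function relative to $K$. If $g$ is recursive, nondecreasing and unbounded, then the least $m$ with $g(m)>g(n)$ is computable from $g(n)$. Hence $\beta(n)=o(g(n))$.

## 3. Results

We begin with a form of the amalgamation technique (cf. [9], and [7] for a related construction). It will be applied to targets as well as to hypotheses.

**Lemma 1.** *From programs $p_0,\dots,p_{c-1}$ one can effectively enumerate programs $r_0,\dots,r_{s-1}$, where $s\le c$, such that the $\varphi_{r_j}$ are pairwise incompatible and every total $\varphi_{p_i}$ is one of them. This holds uniformly relative to any oracle.*

*Proof.* Enumerate all finite prefixes of the $\varphi_{p_i}$, and maintain a list of pairwise incompatible strings. A new string that is a prefix of an entry is ignored. A new string that properly extends an entry replaces it. Any other string is appended to the list. Let $r_j$ compute the union of the successive $j$th entries.

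Incompatible strings come from different programs, so there are at most $c$ entries. Every prefix of a total $\varphi_{p_i}$ is a prefix of one of the finitely many $\varphi_{r_j}$. Hence one of these equals $\varphi_{p_i}$. ∎

We call the $r_j$ the *branches* of the given programs. Whoever knows $s$ can wait until all branches have appeared, and thus obtains pairwise incompatible *separating strings* $\sigma_j\sqsubseteq\varphi_{r_j}$. A finite segment of a total $\varphi_{p_i}$ then reveals its branch.

Next we pass from strategies to a counting problem. Fix $F\colon\mathcal U\to\mathfrak T$, and call $x$ *proper* if $\varphi_x\in\mathcal U$. An *$(n,N)$-scheme* is an $H$-computable partial function $G(\bar x,j,i)$, where $\bar x\in\mathbb N^n$, $j<N$ and $i<n$. We view it as a table with $N$ rows for each $\bar x$. We require that, for every $\bar x$, some row contains a correct program for $\varphi_{x_i}$ in each column $i$ for which $x_i$ is proper. All other entries may be wrong or undefined.

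Let $N_F(n)\ge1$ be the least $N$ for which an $(n,N)$-scheme exists, or $\infty$. Clearly $N_F$ is nondecreasing and $N_F(n+n')\le N_F(n)N_F(n')$.

A *labelling* is a map $J$ from the proper programs to a finite set. We define $N_J$ in the same way, the correct entry now being $J(x_i)$.

**Lemma 2.**

(1) *If $S$ is uniform and $d_S(n)<\infty$, then $N_F(n)<2^{d_S(n)+1}$.*

(2) *Let $J$ be a labelling such that a correct program for $\varphi_x$ is $H$-computable from $x$ and $J(x)$. Let $M$ be nondecreasing. Suppose that, uniformly in $n$ and $\bar x\in\mathbb N^n$, one can $H$-enumerate at most $M(n)$ vectors of labels, one of which agrees with $J$ at all proper $x_i$. Then some uniform $S$ has $d_S(n)\le\log M(n)+O(\log n)$.*

*Proof.* (1) From $\bar x$ compute $e$ with $\psi^e_i=\varphi_{x_i}$ for $i<n$. Take one row for each word of length at most $d_S(n)$, and fill it with the programs that $S$ infers.

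(2) Let $\bar r$ be the tuple of branches of $\psi^e_0,\dots,\psi^e_{n-1}$. The help-word contains $n$, the number of branches, and the position of a suitable vector in the enumeration for $\bar r$. The strategy determines the branch of the target. A correct program is then $H$-computable. ∎

The first gap comes from the following lemma. It extends the nonspeedup theorem of [4] to answers that are programs.

**Lemma 3.** *If $N_F(1)\ge2$, then $N_F(n)\ge n+1$ for all $n$.*

*Proof.* It suffices to turn an $(n,N)$-scheme with $n\ge2$ into an $(n-1,N-1)$-scheme. Write its inputs as $(x,\bar y)$. We find a proper $x$ and an $H$-r.e. test on programs with two properties. Every correct program for $\varphi_x$ passes the test, and for each $\bar y$ at most $N-1$ rows have a first entry that passes. Enumerating these rows and deleting the first column gives the new scheme.

In mode $\mathcal{FIN}$, consider the tests "the program outputs $F(\varphi_x)(z)$ on input $z$", for proper $x$ and $z\in\mathbb N$. Suppose that none of them works. Then, given a proper $x$ and any $z$, we can successfully search for a $\bar y$ such that all $N$ first entries are defined and output the same value on $z$. Since some row is correct, this value is $F(\varphi_x)(z)$. So $N_F(1)=1$, a contradiction.

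In mode $\mathcal{LIM}$, consider the tests "the program is compatible with $F(\varphi_x)$". Since a scheme exists, $F(\varphi_x)$ is recursive, so each test is recursive in $K$. Suppose that none of them works. Then, given a proper $x$, we can use $K$ to find a $\bar y$ such that all $N$ first entries are defined and pairwise compatible. These entries have a single branch, and it is correct because one of the entries is. Again $N_F(1)=1$. ∎

For the other gaps we first reduce the infinitely many possible answers to finitely many labels.

**Lemma 4.** *Let $N_F(1)=k<\infty$. There is a labelling $J$ such that a correct program for $\varphi_x$ is $H$-computable from $x$ and $J(x)$, and*
$$N_J(n)\le(kn+1)^2N_F(n).$$

*Proof.* Fix a $(1,k)$-scheme. For every $x$, proper or not, let $c(x)$ be the number of its defined entries at $x$. Let $s(x)$ be the number of branches of these entries, taken in the order of the rows. If $x$ is proper, exactly one branch computes $F(\varphi_x)$. Let $j(x)$ be its position, and put
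$$J(x)=(c(x),s(x),j(x)).$$
Knowing $c(x)$, we can $H$-compute all defined entries, and then the branch in position $j(x)$.

Now let $\bar x\in\mathbb N^n$. Given $\sum_i c(x_i)$, we can wait until all defined entries for all $x_i$ have appeared. Given also $\sum_i s(x_i)$, we can wait for all their branches. This yields every $c(x_i)$ and $s(x_i)$, as well as separating strings. For proper $x_i$, running any correct program now reveals $j(x_i)$. Both sums are at most $kn$, so each row of a scheme for $F$ gives rise to $(kn+1)^2$ rows for $J$. ∎

Improper programs have no label, so we have to deal with partial vectors. Let $\Lambda$ be a finite set and $\mathcal C\subseteq(\Lambda\cup\{*\})^n$. A *cover* of $\mathcal C$ is a subset of $\Lambda^n$ that contains, for each $h\in\mathcal C$, a vector agreeing with $h$ wherever $h_i\ne *$.

Fix $q\ge1$. A *box* of dimension $m$ consists of a set $P$ of $m$ coordinates and of sets $L_i\subseteq\Lambda$ of size $q+1$ for $i\in P$. The class $\mathcal C$ *shatters* the box if every element of $\prod_{i\in P}L_i$ is the restriction of a member of $\mathcal C$. The next lemma applies the argument of [1] for two labels to this notion of shattering, which is taken from [8].

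**Lemma 5.** *Fix $\Lambda$, $q$ and $m$. If $\mathcal C\subseteq(\Lambda\cup\{*\})^n$ shatters no box of dimension $m$, then one can compute from $\mathcal C$ a cover of size at most $q^n2^{O(\log^2n)}$.*

*Proof.* For $\mathcal G\subseteq\mathcal C$, let $\rho(\mathcal G)$ be the number of boxes shattered by $\mathcal G$. The box of dimension $0$ is counted, so $\rho(\mathcal G)\ge1$ if $\mathcal G\ne\emptyset$. All shattered boxes have dimension below $m$, so $\rho(\mathcal C)$ is polynomially bounded in $n$.

Fix a coordinate $i$ and put $\mathcal G_a=\{h\in\mathcal G\mid h_i=a\}$. Let $L\subseteq\Lambda$ have size $q+1$. Suppose that $u$ boxes are shattered by at least one $\mathcal G_a$ with $a\in L$, and that $u'$ boxes are shattered by all of them. None of these boxes involves $i$. The class $\mathcal G$ shatters the $u$ boxes, and also the extensions of the $u'$ boxes by $L_i=L$. Therefore
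$$\sum_{a\in L}\rho(\mathcal G_a)\le qu+u'\le q\,\rho(\mathcal G).$$
It follows that at most $q$ labels satisfy $\rho(\mathcal G_a)>\frac q{q+1}\rho(\mathcal G)$. Call them the *favourites* of $\mathcal G$ at $i$. If there is no such label, let a fixed label be the only favourite.

We encode $h\in\mathcal C$ by passing through the coordinates, starting with $\mathcal G=\mathcal C$. If $h_i$ is a favourite, we record its position among the favourites. If $h_i=*$, we record the first position. In both cases $\mathcal G$ is unchanged. Otherwise we record the *exception* $(i,h_i)$ and replace $\mathcal G$ by $\mathcal G_{h_i}$.

The vector $h$ stays in $\mathcal G$, and each exception multiplies $\rho(\mathcal G)$ by at most $q/(q+1)$. So there are $O(\log n)$ exceptions. The record allows us to repeat the procedure, and thus determines a total vector extending $h$. There are at most $q^n(n|\Lambda|+1)^{O(\log n)}$ records. ∎

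We can now prove the main result.

**Theorem 6.** *For every learning problem and each of the two modes, one of the following holds.*

(a) *Some uniform $S$ has $d_S(n)\le\beta(n)+O(1)$ in mode $\mathcal{LIM}$, respectively $d_S(n)\le\lceil\log n\rceil$ in mode $\mathcal{FIN}$.*

(b) *Every uniform $S$ has $d_S(n)>\log n-1$ for all $n$, and some uniform $S$ has $d_S(n)=O(\log^2n)$.*

(c) *For some integer $q\ge2$, every uniform $S$ has $d_S(n)>n\log q-1$ for all $n$, and some uniform $S$ has $d_S(n)\le n\log q+O(\log^2n)$.*

(d) *Every uniform $S$ has $d_S(n)=\infty$ for all $n$.*

*Proof.* If $N_F(1)=\infty$, then (d) follows from Lemma 2(1).

Suppose $N_F(1)=1$. Then it suffices to infer a program for the target itself and to apply the $(1,1)$-scheme to it.

In mode $\mathcal{FIN}$, let $n'=2^{\lceil\log n\rceil}$. The help-word has length $\log n'$, which reveals $n'$. It encodes the number $s\in\{1,\dots,n'\}$ of branches of the first $n'$ functions.

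In mode $\mathcal{LIM}$, the help-word is a shortest $K$-description of some $m\ge n$. At stage $t$ the strategy approximates $m$ and runs the construction of Lemma 1 on the first $m$ functions for $t$ steps. It selects the first branch whose current string is compatible with $f^t$. Eventually $m$ is correct, all branches have appeared, and $f^t$ is longer than the separating strings. From then on the branch of $f$ is selected. This proves (a).

Suppose finally that $2\le k=N_F(1)<\infty$. Take $J$ from Lemma 4, with set of labels $\Lambda$. Let $q$ be the largest integer such that $N_J(n)\ge q^n$ for all $n$. Then $1\le q\le|\Lambda|$. For all $n$ and $t$,
$$q^{tn}\le N_J(tn)\le(ktn+1)^2N_F(n)^t.$$
Taking $t$th roots and letting $t\to\infty$ gives
$$N_F(n)\ge q^n.\tag{1}$$
By Lemma 2(1), this is the lower bound in (c) if $q\ge2$. If $q=1$, Lemma 3 gives the lower bound in (b).

For the upper bounds, the maximality of $q$ provides an $m$ and an $(m,N)$-scheme for $J$ with $N<(q+1)^m$. Given $\bar x\in\mathbb N^n$, apply this scheme to the subsequence $(x_i)_{i\in P}$ for each set $P$ of $m$ coordinates. The total number of defined entries is at most $mNn^m$.

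For each $E\le mNn^m$, wait until $E$ entries have appeared. If they do, let $\mathcal C_E$ be the set of all $h\in(\Lambda\cup\{*\})^n$ with the following property. For every $P$ there is a row for $P$ in which the entry $h_i$ has appeared by this time at every $i\in P$ with $h_i\ne*$.

The class $\mathcal C_E$ shatters no box of dimension $m$, since that would require $(q+1)^m$ different rows for a single $P$. We enumerate the cover of $\mathcal C_E$ given by Lemma 5. Over all $E$, at most $q^n2^{O(\log^2n)}$ vectors are enumerated.

If $E$ is the true number of defined entries, then $\mathcal C_E$ contains the vector that has $J(x_i)$ at the proper $x_i$ and $*$ elsewhere. Thus Lemma 2(2) applies and gives the upper bounds in (b) and (c). ∎

The lower bounds hold for every $n$. Therefore a small saving for a single number of targets implies a large saving for all large numbers.

**Corollary 7.** *Let $S$ be a uniform strategy for any learning problem. If $d_S(m)<m$ for one $m$, then $O(\log^2n)$ bits suffice uniformly. If, in mode $\mathcal{LIM}$, $d_S(m)\le\log m-1$ for one $m$, then $\beta(n)+O(1)$ bits suffice uniformly.*

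One may suspect that the square is a defect of the proof. To show that it is not, we use the following result. It is obtained from Pabbaraju's construction [19] by the reduction in [1], and it is stated in this form in [2].

> There is a constant $a>0$ such that, for every sufficiently large $n$, some class $\mathcal C\subseteq\{0,1,*\}^n$ shatters no two coordinates and has no cover of size less than $n^{a\log n}$.

Here shattering refers to $q=1$.

**Theorem 8.** *There is a classification problem with two classes whose uniform amount of nonconstructivity is $\Theta(\log^2n)$ in both modes.*

*Proof.* Among the classes in $\{0,1,*\}^n$ that shatter no two coordinates, let $\mathcal C_n$ be the first one whose smallest cover is as large as possible. Call the size of that cover $\kappa(n)$. Then $\mathcal C_n$ is computable from $n$, and $\log\kappa(n)=\Omega(\log^2n)$.

Let $S_1,S_2,\dots$ be a list, not necessarily effective, of all uniform strategies. We choose $h^{(n)}\in\mathcal C_n$ by induction. For $i<n$, let $u_{n,i}$ be the constant function whose value encodes the tuple $(h^{(1)},\dots,h^{(n-1)},i)$. We call $n$ its *level*. Choose $e_n$ with $\psi^{e_n}_i=u_{n,i}$ for $i<n$.

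Consider a strategy $S_t$ with $t\le n$, a mode, and a word $w$ of length at most $\log\kappa(n)-\log n-2$. They determine a vector in $\{0,1\}^n$, whose $i$th entry is $1$ just if $S_t(e_n,\cdot,w)$ infers a program for the constant $1$ on $u_{n,i}$. There are fewer than $\kappa(n)$ such vectors. Choose $h^{(n)}\in\mathcal C_n$ so that none of them extends it.

Let $\mathcal U$ consist of all $u_{n,i}$ with $h^{(n)}_i\ne*$, and put $F(u_{n,i})=h^{(n)}_i$. By construction, in both modes,
$$d_{S_t}(n)>\log\kappa(n)-\log n-2\qquad\text{for all } n\ge t.$$

For the upper bound we build a recursive scheme for $m$ programs $x_0,\dots,x_{m-1}$. We may assume that one of them is proper. A row is specified by three guesses.

The first guess is the position of a proper program of the highest level, say $n$. Running this program reveals $n$ and $h^{(1)},\dots,h^{(n-1)}$. This settles all proper programs of lower levels.

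The second guess is the number of programs that halt on input $0$. It allows us to find all their values at $0$, and hence the set $P$ of those $i<n$ for which the value of $u_{n,i}$ occurs. Note that $|P|\le m$.

The third guess is a member of the cover that Lemma 5 gives for the restriction of $\mathcal C_n$ to $P$. The right guess settles all proper programs of level $n$.

Hence $N_F(m)\le m(m+1)2^{O(\log^2m)}$, which is less than $2^m$ for large $m$. By (1), the proof of Theorem 6 leads to case (a) or (b). So $O(\log^2n)$ bits suffice. ∎

The problem just constructed depends on information that was deliberately hidden from recursive strategies. We now ask what remains if no fixed piece of information can be hidden.

Call $F$ *Borel* if its domain is a Borel set and $F$ is Borel measurable. All notions above relativize to an oracle $A$. Strategies and numberings are then recursive in $A$, the numbering $\varphi$ is a Kolmogorov numbering relative to $A$, and $K$ is replaced by $A'$. Thus $H$ is $A$ or $A'$. A statement holds *on a cone* if there is an $A_0$ such that it holds relative to every $A\ge_TA_0$. We use Martin's theorem [18] that every infinite two-player game with moves in $\mathbb N$ and Borel winning condition is determined.

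Let $J\colon\mathcal U\to[k]$ be a classification problem. For a nonempty word $\alpha=a_0\cdots a_m$ over $[k]$, we define a game $\Gamma(\alpha)$ in the style of Wadge. In round $t$, *Pointer* plays $c_t\in\{0,\dots,m\}$, and *Builder* answers with a value $f(t)$. In mode $\mathcal{FIN}$, the sequence $(c_t)$ must be nondecreasing. Builder wins if $f\in\mathcal U$ and $J(f)=a_c$, where $c=\liminf_tc_t$.

**Lemma 9.** *Work relative to an oracle $A$. Let $v^0,\dots,v^{M-1}\in[k]^n$ be distinct. Suppose that, for each $i<n$, Builder has an $A$-recursive winning strategy in $\Gamma(v^0_i\cdots v^{M-1}_i)$. Let $(V_e)_{e\in\mathbb N}$ be uniformly $H$-r.e. sets of fewer than $M$ vectors each. From the vectors and from indices for these objects one can compute an $e$ such that*
$$\psi^e_0,\dots,\psi^e_{n-1}\in\mathcal U\qquad\text{and}\qquad (J(\psi^e_i))_{i<n}\notin V_e.$$

*Proof.* Let $c(e)$ be the least $c$ with $v^c\notin V_e$. We construct, uniformly in $e$, a legal $A$-recursive sequence of Pointer's moves with lower limit $c(e)$.

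In mode $\mathcal{FIN}$, let $c_t$ be the least $c$ such that $v^c$ has not entered $V_e$ within $t$ steps. In mode $\mathcal{LIM}$, the relation $c(e)\le j$ is $\Pi^0_2$ in $A$. So there is an $A$-recursive predicate $R$ such that $c(e)\le j$ iff $R(e,j,t)$ holds for infinitely many $t$. Let $c_t$ be the least $j<M$ with $R(e,j,t)$, or $M-1$ if there is none.

Builder's answers in the $n$ games are members of $\mathcal U$ whose labels form the vector $v^{c(e)}$. They are $A$-recursive uniformly in $e$. The recursion theorem provides an $e$ for which they are $\psi^e_0,\dots,\psi^e_{n-1}$. ∎

**Theorem 10.** *For every Borel classification problem and each mode there are an integer $q\ge1$ and a number $b\in\{0,1\}$ such that, on a cone, the uniform amount of nonconstructivity is*
$$n\log q+b\log n+O(1).$$

*Proof.* Let $J\colon\mathcal U\to[k]$ be the problem. Let $Z$ compute, uniformly in $\alpha$, a winning strategy for the winner of $\Gamma(\alpha)$.

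The *name* $\nu(f)$ of $f$ is $f$ itself in mode $\mathcal{FIN}$, and the characteristic function of $(f\oplus Z)'$ in mode $\mathcal{LIM}$. In this proof we give $\mathcal U$ the topology with basic open sets $B_\sigma=\{f\in\mathcal U\mid\sigma\sqsubseteq\nu(f)\}$. In the spirit of Hertling's [14] analysis of discontinuity, define
$$\mathcal U_\varepsilon=\mathcal U,\qquad \mathcal U_{a\alpha}=J^{-1}(a)\cap\overline{\mathcal U_\alpha}.$$
A word $\alpha$ *occurs* if $\mathcal U_\alpha\ne\emptyset$. A set of words occurs if all its members do.

*Claim. If $\alpha=a_0\cdots a_m$ occurs, then Builder wins $\Gamma(\alpha)$.*

Otherwise Pointer has a $Z$-recursive winning strategy. Let $c(f)$ be the lower limit of its moves against $f$. Then $J(f)\ne a_{c(f)}$ for all $f\in\mathcal U$.

Each set $\{f\in\mathcal U\mid c(f)\ge i\}$ is open. In mode $\mathcal{FIN}$, membership is witnessed by a single move. In mode $\mathcal{LIM}$, it is witnessed by the bit of $(f\oplus Z)'$ which says that all moves after a certain round are at least $i$.

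We choose $f_i\in\mathcal U_{a_i\cdots a_m}$ with $c(f_i)\ge i$, starting with any $f_0\in\mathcal U_\alpha$. Since $J(f_i)=a_i$, we even have $c(f_i)\ge i+1$. If $i<m$, then $f_i$ lies in the closure of $\mathcal U_{a_{i+1}\cdots a_m}$, so openness provides $f_{i+1}$. In the end $c(f_m)\ge m+1$, which is impossible. This proves the claim.

*The parameters.* Let $q$ be the largest size of a set $L\subseteq[k]$ such that $L^*$ occurs. We have $q\ge1$, because $\mathcal U_{a\cdots a}=J^{-1}(a)$. Put $b=1$ if $L^*v^*L'^*$ occurs for some sets $L,L'$ of size $q$ and some $v\in[k]\setminus L$. Otherwise put $b=0$.

*The lower bound.* If $L^*$ occurs and $|L|=q$, then the $q^n$ vectors of $L^n$ satisfy the hypothesis of Lemma 9 for every $A\ge_TZ$. If $b=1$, we list instead the vectors of the blocks
$$L'^{\,j}\times\{v\}\times L^{n-1-j},\qquad j=0,\dots,n-1,$$
in this order. The blocks are disjoint, since $j$ is the last coordinate whose entry lies outside $L$. Each coordinate runs through a word of $L^*v^*L'^*$. This gives $nq^{n-1}$ vectors.

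For a uniform strategy and a length $d$, let $V_e$ be the set of label vectors inferred on $\psi^e_0,\dots,\psi^e_{n-1}$ with words of length at most $d$. Each word contributes at most one vector. Lemma 9 now shows that $d_S(n)\ge n\log q+b\log n-O(1)$.

*Short lists of labels.* Choose $\ell\ge2$ such that each of the finitely many sets $L^*$ and $L^*v^*L'^*$ occurs as soon as all its words of length at most $\ell$ do. Put
$$T(\sigma)=\{\alpha\mid |\alpha|\le\ell,\ \mathcal U_\alpha\cap B_\sigma\ne\emptyset\},$$
$$L(\sigma)=\{a\in[k]\mid a\alpha\in T(\sigma)\text{ for all }\alpha\in T(\sigma)\cup\{\varepsilon\}\text{ with }|\alpha|<\ell\}.$$
From now on let $A$ compute both $Z$ and the map $T$. The set $T(\sigma)$ can only shrink when $\sigma$ is extended. Thus $L(\sigma)$ changes a bounded number of times along any sequence. We need three further properties.

(P1) If $f\in\mathcal U$, then $J(f)\in L(\sigma)$ for all sufficiently long $\sigma\sqsubseteq\nu(f)$.

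(P2) $|L(\sigma)|\le q$ for all $\sigma$.

(P3) If $b=0$, $\sigma\sqsubseteq\sigma'\sqsubseteq\sigma''$ and $|L(\sigma)|=|L(\sigma'')|=q$, then $L(\sigma')\subseteq L(\sigma)$.

For (P1), let $\alpha$ belong to the final value of $T(\sigma)$ along $\nu(f)$. Then $f\in\overline{\mathcal U_\alpha}$, and so $f\in\mathcal U_{J(f)\alpha}$.

For the other two, let $\sigma\sqsubseteq\sigma'\sqsubseteq\sigma''$. Every word of length at most $\ell$ in $L(\sigma)^*L(\sigma')^*L(\sigma'')^*$ occurs. To see this, build the word from right to left and use $T(\sigma'')\subseteq T(\sigma')\subseteq T(\sigma)$. Now (P2) and (P3) follow from the choice of $\ell$, $q$ and $b$.

*The upper bound for $q=1$ and $b=0$.* No word $av$ with $a\ne v$ occurs, since otherwise $a^*v^*$ would occur. So every $f\in\mathcal U$ has a prefix $\sigma\sqsubseteq\nu(f)$ such that $J(f)$ is the only one-letter word in $T(\sigma)$. The strategy searches for the first prefix for which $T(\sigma)$ has just one such word. In mode $\mathcal{LIM}$ it approximates the bits of $\nu(f)$ from the data. No help is needed.

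*The upper bound in the other cases.* Given $e$ and $n$, enumerate the branches of $\psi^e_0,\dots,\psi^e_{n-1}$ and compute their names with the help of $H$. For a partial branch the name may be finite in mode $\mathcal{FIN}$. In mode $\mathcal{LIM}$, an oracle computation that asks for a missing value counts as divergent.

We keep $n$ *slots*, one for each possible branch. Each slot holds a list, initially $\{0\}$. Whenever a new prefix $\sigma$ of the name of its branch is obtained and $L(\sigma)\ne\emptyset$, the list becomes $L(\sigma)$. An *event* is the appearance of a branch or a change of a list. Events are handled one at a time, and each slot has at most $\gamma$ of them, for a constant $\gamma$.

After each event, enumerate all new vectors in the product of the lists of the branches that have appeared. By (P1), some enumerated vector has one entry for every branch and is correct at all proper branches. By (P2), at most $\gamma nq^n$ vectors are enumerated.

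Suppose that $b=0$ and $q\ge2$. We show that only $O(q^n)$ vectors are enumerated. Call a slot *ripe* from the first to the last moment at which its list has size $q$. By (P3), all its lists in this period are contained in the first one. For an upper estimate we may therefore assume that a ripe slot holds that list throughout.

At a moment with exactly $j$ unripe slots, the product has at most $q^{n-j}(q-1)^j$ elements. Consider the first and the last such moment. A slot that is ripe at both does not change between them. Hence at most $2j$ slots change, and there are at most $2j\gamma+1$ different products at such moments. The number of vectors is thus at most
$$q^n\sum_{j\ge0}(2j\gamma+1)(1-1/q)^j=O(q^n).$$

So in the cases under consideration at most $M(n)=Cn^bq^n$ vectors are enumerated, for an integer constant $C$. If $q\ge2$, put $n'=n$. If $q=1$, put $n'=2^{\lceil\log n\rceil}$. Order lexicographically all pairs $(n',p)$ in which $n'$ is such a value and $p<M(n')$. The sizes of these groups grow geometrically, so every pair belonging to $n$ has rank $O(M(n))$.

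The help-word is the rank of $(n',p)$, where $p$ is the position of a correct vector for the first $n'$ functions. This vector is $H$-computable from the word and $e$. Its length is the number of branches, so the strategy can infer the branch of the target and then its label. ∎

The last construction gives a little more, which we use below. For either value of $b$, with $n\log q+\log n+O(1)$ bits the strategy infers both $J(f)$ and a program for $f$.

Every pair $(q,b)$ is realized, even without an oracle. In mode $\mathcal{FIN}$, classify convergent functions by their limit. For $b=0$, admit all such functions with values in $[q]$. For $b=1$, admit those with values in $[2q]$ that never return to $[q]$ after leaving it. Builder wins the games required for the lower bound by playing $f(t)=a_{c_t}$. For the upper bound, use the list $[q]$, and switch to $[2q]\setminus[q]$ when the values leave $[q]$.

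In mode $\mathcal{LIM}$, replace $f(t)$ by $\lim_sf(\langle t,s\rangle)$ in these definitions. Builder now plays $f(\langle t,s\rangle)=a_{\min(c_t,\dots,c_{t+s})}$, and the switch is detected with $K$. In particular, every integer $q\ge2$ occurs in Theorem 6.

Finally, we return to the original setting. The numbering is $\varphi$, strategies need not be uniform, and $F$ may have infinitely many values.

**Theorem 11.** *For every Borel learning problem and each mode, one of the following holds on a cone. The amount of nonconstructivity with respect to $\varphi$ is*

(i) *zero;*

(ii) *$\beta(n)+O(1)$, which happens only in mode $\mathcal{LIM}$;*

(iii) *$\log n+O(1)$;*

(iv) *$\Theta(n)$;*

(v) *for every strategy, eventually greater than each function recursive in the oracle (and possibly infinite).*

*Proof.* Let $F\colon\mathcal U\to\mathfrak T$ be the problem. We repeatedly use the Kolmogorov property: for every $A$-recursive numbering $\chi$, the function $\chi_j$ has a $\varphi$-program that is $O(j+1)$.

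For $k\ge1$ we define a game $\Delta(k)$. In round $t$, each member $j<k$ of a *Team* plays a string $\tau_{j,t}$, and Builder answers with $f(t)$. Member $j$ *settles* if $\tau_{j,t}\sqsubseteq\tau_{j,t+1}$ from some round on. Its *output* is then the union of its strings from that round on. In mode $\mathcal{FIN}$, all members must settle in round $0$. Team wins if $f\notin\mathcal U$ or some member has output $F(f)$.

These games are Borel. Let $Z_0$ compute winning strategies for their winners, uniformly in $k$, and let $A\ge_TZ_0$.

Suppose that Builder wins $\Delta(k)$. Given a strategy $S$ and $k$ help-words, let member $j$ take the current hypothesis of $S$ with the $j$th word. In mode $\mathcal{FIN}$ this means the first program output. In round $t$ the member plays the segment that this program computes within $t$ steps, or the empty string if there is no hypothesis. Builder's answers form a function in $\mathcal U$ on which $S$ fails with all $k$ words. This function is $A$-recursive, uniformly in the words.

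*Case 1. Builder wins every $\Delta(k)$.* Let $S$ be a strategy, and let $g$ be $A$-recursive and, without loss of generality, nondecreasing. Let $\chi_t$ defeat all words of length at most $g(2^t)$. For large $n$, the function $\chi_{\lceil\log n\rceil}$ has a program below $n$. So (v) holds.

*Case 2. Builder wins $\Delta(1)$, and Team wins some $\Delta(k)$.* Given $S$, let $\chi_j$ defeat the $j$th word in length-lexicographic order. Each word $w$ then fails on a function with a program that is $O(2^{|w|})$. Hence $d^\varphi_S(n)\ge\log n-O(1)$.

Let Team follow its winning strategy against $f\in\mathcal U$, and let $c(f)$ be the number of members that settle. Their first settling rounds determine programs that compute their outputs with oracle $f\oplus Z_0$. Apply Lemma 1 relative to that oracle. Let $s(f)$ be the number of branches, and let $j(f)$ be the position of the branch equal to $F(f)$. Then
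$$J(f)=(c(f),s(f),j(f))$$
is a Borel classification problem. Take its parameter $q$ from Theorem 10, and let $A$ lie in the cone constructed there.

From a $\varphi$-program for $f$, one can $H$-enumerate the members that settle, together with their first settling rounds. As in Lemma 4, this has two consequences. First, a correct program is $H$-computable from $J(f)$ and a program for $f$. Second, the labels of $m$ members of $\mathcal U$ are $H$-computable from programs for them, programs for their images under $F$, and two sums that are at most $km$.

By the first consequence and the remark after Theorem 10, $n\log q+\log n+O(1)$ bits suffice. If $q=1$, this gives (iii).

Let $q\ge2$, and let $L$ be a set of $q$ labels such that $L^*$ occurs. Fix a strategy $S$. For $m\ge1$, consider all words of length at most
$$m\log q-2\log(km+1)-1.$$
Let $V_e$ be the set of label vectors obtained, by the second consequence, from the programs that $S$ infers on $\psi^e_0,\dots,\psi^e_{m-1}$ with these words and from all guesses of the two sums. Then $|V_e|<q^m$.

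Apply Lemma 9 to $L^m$. It yields, uniformly in $m$, a tuple of $m$ members of $\mathcal U$ such that none of these words works for all of them. Concatenate these tuples for $m=1,2,4,\dots$ into one numbering. The tuple for $m$ then has $\varphi$-programs that are $O(m)$. Therefore $d^\varphi_S(n)=\Omega(n)$, and (iv) holds.

*Case 3. Team wins $\Delta(1)$.* A correct program is $H$-computable from a program for the target, so $N_F(1)=1$ relative to $A$. The upper bounds of Theorem 6(a) apply.

First consider mode $\mathcal{FIN}$. If $F$ is locally constant on $\mathcal U$, let the oracle list the strings on whose extensions in $\mathcal U$ the map $F$ is constant, together with the values. Then (i) holds.

Otherwise there are $f,g_0,g_1,\dots\in\mathcal U$ with $f^t\sqsubseteq g_t$ and $F(g_t)\ne F(f)$. Put them into the oracle. Given $S$, let $\chi_j$ wait until $S$ with the $j$th word outputs a program on some $f^t$, and then compute $g_t$. This word fails on $f$ or on $\chi_j$. So $d^\varphi_S(n)\ge\log n-O(1)$, and (iii) holds.

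Now consider mode $\mathcal{LIM}$. If the range of $F$ is countable, let the oracle list it as $g_0,g_1,\dots$. At stage $t$, output a fixed program for the first $g_i$ with $i\le t$ that extends Team's current string. These hypotheses converge to a correct program, so (i) holds.

Suppose that the range is uncountable. By Silver's theorem [21], a Borel equivalence relation with uncountably many classes has a Cantor set of pairwise inequivalent points. Apply this to the relation $F(f)=F(f')$, with the complement of $\mathcal U$ as one further class. Passing to a smaller Cantor set if necessary, we obtain a continuous $g\colon\{0,1\}^{\mathbb N}\to\mathcal U$ such that $F\circ g$ is injective. For a binary string $\sigma$, let $\hat g(\sigma)$ be the longest common prefix, of length at most $|\sigma|$, of all $g(y)$ with $\sigma\sqsubseteq y$. Put $\hat g$ into the oracle.

We finish with a quantitative form of the locking argument of Blum and Blum [6]. Let $w$ be good for $S$, $\varphi$ and $n$. Call $\sigma$ *stable* if $S(\hat g(\tau),w)=S(\hat g(\sigma),w)$ for all binary $\tau\sqsupseteq\sigma$.

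If no string is stable, a search for successive mind changes produces a $y$ such that $S$ diverges on $g(y)$. A program for $g(y)$ is computable from $w$. If some string is stable, $A'$ finds such a $\sigma$ from $w$. Then $S$ fails on $g(\sigma0^\infty)$ or on $g(\sigma1^\infty)$, and programs for both are computable from $\sigma$.

Since $w$ is good, every program of a function in $\mathcal U$ on which $S$ fails is at least $n$. So one of two fixed partial $A'$-recursive functions maps $w$ to a number that is at least $n$. Hence $\beta(n)\le|w|+O(1)$, and (ii) holds. ∎

All five cases occur. Examples are, in order, a constant map, the identity in mode $\mathcal{LIM}$, the identity in mode $\mathcal{FIN}$, the problems with $q\ge2$ described after Theorem 10, and the Turing jump.

## 4. Conclusions

We have studied which values the amount of nonconstructivity can take. For uniform strategies, no learning problem has an amount strictly between order $\log^2n$ and linear, and the slope of a linear amount is the logarithm of an integer. For learning in the limit there is a further gap between $\beta(n)$ and $\log n$ (cf. Theorem 6). These statements need no assumption on the problem, and the order $\log^2n$ is attained (cf. Theorem 8).

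For Borel problems on a cone, the range from $\log n$ to $\log^2n$ shrinks to the single rate $\log n$. The three sizes of help-words found by Freivalds and Zeugmann are then the only ones between no help and help without a recursive bound (cf. Theorems 10 and 11).

Some questions remain open. We have not determined which orders strictly between $\log n$ and $\log^2n$ occur in Theorem 6, nor which sublogarithmic amounts occur there for finite learning. It would also be interesting to know which of the gaps persist for criteria that accept programs for several different functions, such as learning with anomalies.
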